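# Optimal Structural Bias in Two-Stage Conditional Generation through Randomized Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-stage conditional generator samples a latent variable $U$ given the label $Y$, and then samples the data $X$ given $U$ alone. Liu, Jiao and Huang (2026) bound its structural bias by the conditional mutual information $I(X;Y\mid U)$. We determine how far this term can be improved. Suppose that $Y$ depends smoothly on a bounded $k$-dimensional sufficient representation $R$, and that $U$ has $M$ states. The conditional mutual information cannot in general be made smaller than order $M^{-2/k}$. For every law of $R$, we construct a randomized encoder whose Kullback–Leibler bias is $O(M^{-4/k})$. The encoder uses no labels, serves all smooth label models at once, and keeps $P_{X\mid U}$ as the second stage. A matching lower bound holds for all encoders and all second stages, even in an analytic model. For $K$ classes, with no assumption on the distribution, the optimal worst-case bias has order $M^{-4/(K-1)}$, the square of the optimal information loss. These rates contain no logarithmic factors.

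## 1 Introduction

Representation-based conditional generation replaces the task of sampling from $P_{X\mid Y}$ by two simpler tasks. A latent variable $U$ is drawn from $P_{U\mid Y}$, and an observation is then drawn from $P_{X\mid U}$. The second distribution does not involve the label, so it can be learned from unlabeled data. This is the basis of the RepG method of Liu, Jiao and Huang (2026). Their analysis separates the Kullback–Leibler (KL) error into two estimation errors and a structural term, the conditional mutual information (CMI) $I(X;Y\mid U)$. They accordingly choose the representation to make the CMI small.

An exactly sufficient representation has zero CMI, but a generator can use it only at finite resolution. The resolution is limited by the size of a codebook or, in RepG, by the noise left when the latent diffusion is stopped early. We ask how small the bias of the generated data can be at a given resolution.

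For a deterministic encoder the bias equals the CMI. We show that a randomized encoder can reduce the worst-case bias to its square. The reason is that the CMI charges for each displacement caused by encoding and resampling an observation. The generated distribution depends only on averages of these displacements, in which first-order terms can cancel. The difficulty is to produce this cancellation with few states and for an arbitrary data distribution. Every change to the encoder also changes the decoder $P_{X\mid U}$.

The closest earlier results concern the information lost by quantization. For $K$ classes and $M$ states, Tal (2017) and Kartowsky and Tal (2019) showed that the smallest CMI has worst-case order $M^{-2/(K-1)}$. To our knowledge, this was also the best distribution-free bound on the bias of a two-stage generator. Hayashi and Tan (2018) study approximate sufficient statistics for large i.i.d. samples, in a setting where the decoder can be designed freely. Related work on vector quantization and positive operators is discussed in Section 2.3.

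The paper makes four contributions.

1. For every law of a bounded sufficient representation in $\mathbb R^k$, we construct an $M$-state encoder with bias $O(M^{-2\beta/k})$ for all label models of smoothness $\beta\le2$. The law may have atoms, gaps or singular support. Bounds based on the CMI stop improving at $\beta=1$.
2. For every joint distribution with $K$ classes, we attain bias $O(M^{-4/(K-1)})$. The class probabilities may vanish.
3. We prove that both rates are optimal, even if the second stage is arbitrary, and that smoothness beyond $\beta=2$ does not help. For $K$ classes, no representation has bias of smaller order than the square of its CMI.
4. For an $\ell$-dimensional latent variable with early-stopping noise $\sigma$, we obtain the optimal bias $\sigma^{2\beta\ell/k}$ up to a logarithmic factor.

Section 2 defines the bias and compares it with the CMI. Section 3 constructs the encoder. Section 4 states the upper and lower bounds, and Section 5 concludes. All proofs are in the Appendix.

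**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|V\|_{L^2}=(\mathbb E|V|^2)^{1/2}$. The KL and chi-square divergences are $D_{\rm KL}(P\|Q)$ and $\chi^2(P\|Q)=\int p^2/q-1$. Logarithms are natural, and all spaces are standard Borel. Constants in $\lesssim$ and $\gtrsim$ depend only on the fixed dimensions and on the constant $B$ of Assumption 1.

## 2 Two-stage generation with randomized representations

### 2.1 Structural bias of a representation

A *representation* $U$ is the output of a Markov kernel, the encoder, applied to $X$. Thus $Y-X-U$ is a Markov chain. We say that $U$ has $M$ states if it takes at most $M$ values. No randomness is shared between the encoder and the decoder.

**Definition 1.** For a second-stage kernel $T$, let
$$
\Delta(U,T)=\mathbb E_Y\,D_{\rm KL}\Big(P_{X\mid Y}\,\Big\|\int T(\cdot\mid u)\,P_{U\mid Y}(du)\Big).
$$
The *structural bias* of $U$ is $\Delta(U)=\Delta(U,P_{X\mid U})$.

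This is the error that remains when both stages are learned perfectly. Let $X'$ be a copy of $X$ that is conditionally independent of $(X,Y)$ given $U$. A prime on a function of $X$ denotes the same function of $X'$.

### 2.2 Error decomposition

**Theorem 1.** *Let $U$ be any representation.*

*(a) We have*
$$
\Delta(U)=\mathbb E_X\,D_{\rm KL}\big(P_{Y\mid X}\,\big\|\,\mathbb E[P_{Y\mid U}\mid X]\big)\le I(X;Y\mid U),\tag{2.1}
$$
*with equality if $U$ is a function of $X$.*

*(b) If $Y$ takes $K$ values, then for every $T$,*
$$
\Delta(U,T)\ge \frac{I(X;Y\mid U)^2}{4\log^2(eK)}.
$$

*(c) If $\widehat P_{X\mid Y}$ is generated by estimated stages $\widehat P_{U\mid Y}$ and $\widehat P_{X\mid U}$, then*
$$
\mathbb E_YD_{\rm KL}(P_{X\mid Y}\|\widehat P_{X\mid Y})\le2\Delta(U)+\mathbb E_Y\chi^2(P_{U\mid Y}\|\widehat P_{U\mid Y})+\sup_u\chi^2(P_{X\mid U=u}\|\widehat P_{X\mid U=u}).
$$

The decomposition of Liu et al. (2026, Section 2.2) is an identity for the joint law of $(X,U)$. Theorem 1 concerns the law of $X$, which is what the generator returns. Parts (a) and (b) place the bias between the CMI and a multiple of its square. Part (c) shows that an improvement in the bias carries over to estimated generators.

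### 2.3 Connection to quantization and positive operators

Let $R=R(X)$ be bounded and put $V=\mathbb E[R\mid U]$. Then $\mathbb E[R\mid V]=V$, which is the centroid condition of vector quantization. First-order errors in (2.1) would cancel if also $\mathbb E[V\mid R]=R$. This second condition defines the dual quantizers of Pagès and Wilbertz (2012). The two conditions are incompatible unless $V=R$, because
$$
\mathbb E|R-V|^2=\mathbb E\big\langle R,\;R-\mathbb E[V\mid R]\big\rangle .
$$
For uniform $R$ the left side is at least of order $M^{-2/k}$. We will satisfy the first condition exactly and the second up to this order, for every law.

Equivalently, $f\mapsto\mathbb E[f(R')\mid R]$ will be a positivity-preserving, self-adjoint operator of rank at most $M$ that approximates smooth functions to second order. Saturation at second order is a classical feature of positive operators (Korovkin, 1960). Bernstein–Durrmeyer operators also have this form and are defined for general measures (Berdysheva and Jetter, 2010). The estimates we know for them under an arbitrary measure are of first order (Li, 2013).

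## 3 Construction of the encoder

We work in rescaled coordinates. Fix $m_1,\dots,m_k\ge1$ and $m_{k+1}=1$, and set
$$
\mathbb I=\prod_{i=1}^k[-m_i,m_i],\qquad\Omega=\mathbb I\times[-1,1],\qquad\Phi(s)=(s,|s|^2).
$$
In this section $S$ has a finitely supported law $\mu$ on $\mathbb I$, and $S'$ is its conditionally independent copy given the latent variable. The aim is to make $\mathbb E[\Phi(S')\mid S]$ close to $\Phi(S)$. The first $k$ coordinates control the mean displacement, and the last one controls the mean squared displacement.

### 3.1 A continuous encoder from a convex potential

Let $\omega$ be the probability density on $\Omega$ proportional to $\prod_{i=1}^{k+1}(1-u_i^2/m_i^2)^2$, and put $\kappa=6(k+1)$. For a continuous function $\psi$ on $\Omega$ and $s\in\mathbb R^k$, define
$$
\varphi(s)=\max_{u\in\Omega}\{\langle\Phi(s),u\rangle-\psi(u)\},\qquad g(s,u)=1+\varphi(s)+\psi(u)-\langle\Phi(s),u\rangle .\tag{3.1}
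$$
Then $\min_ug(s,u)=1$. With $w(s)$ a normalizing constant, consider the encoder density
$$
e(u\mid s)=w(s)\,g(s,u)^{-\kappa-1}\,\omega(u).\tag{3.2}
$$

**Lemma 1.** *There is a smooth convex $\psi$ for which the encoder (3.2) satisfies*
$$
\big\|\mathbb E[\Phi_i(S')-\Phi_i(S)\mid S]\big\|_{L^2}\le1/m_i,\qquad i=1,\dots,k+1.
$$

With $e^{-g}$ in place of $g^{-\kappa-1}$, formula (3.2) would have the form of an entropic transport plan. The integration by parts in the proof is modeled on posterior linearity for conjugate priors (Diaconis and Ylvisaker, 1979) and on Stein kernels built from moment maps (Fathi, 2019). The polynomial kernel allows likelihood ratios to be controlled uniformly, including in the tails. This is what avoids logarithmic losses.

### 3.2 Partition of the representation space

**Lemma 2.** *For every continuous $\psi$ and every $\lambda>1$, the box $\mathbb I$ has a partition into at most $C(k,\lambda)\prod_im_i$ cells such that*
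$$
g(s,u)\le\lambda\,g(s',u)
$$
*for all $u\in\Omega$ and all $s,s'$ in the same cell.*

Although the latent variable has $k+1$ coordinates, only $k$ dimensions enter the count. The lemma is a functional version of covering by Macbeath regions (see Arya, da Fonseca and Mount, 2017). We prove it directly, using the change of variables of Minty (1962) as in Carlier, Pegon and Tamanini (2023).

### 3.3 Reduction to finitely many states

Rounding the latent variable need not preserve the cancellation in Lemma 1. The following reduction preserves it exactly.

**Lemma 3.** *Suppose that the support of $\mu$ is divided into $J$ cells, and that*
$$
e(u\mid s)\le\{1+(k+3)^{-2}\}\,e(u\mid s')
$$
*for all $u$ and all $s,s'$ in the same cell. Then some encoder with $(k+2)(2k+5)J+1$ states has the same function $\mathbb E[\Phi(S')\mid S]$ as $e$.*

## 4 Theoretical results

### 4.1 Error analysis of the encoder

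The three lemmas combine to give a bound that holds for every distribution.

**Theorem 2.** *Let $S$ have any law on $\mathbb I$. There is a representation of $S$ with at most $C_k\prod_im_i$ states such that*
$$
\big\|\mathbb E[S_i'-S_i\mid S]\big\|_{L^2}\le\frac2{m_i}\quad(i\le k),\qquad\big\|\mathbb E[\,|S'-S|^2\mid S]\big\|_{L^2}\le4k+2 .
$$
*In particular, for every law of $R$ on $[-1,1]^k$ and every $M\ge1$, some $M$-state representation of $R$ satisfies*
$$
\big\|\mathbb E[R'-R\mid R]\big\|_{L^2}+\big\|\mathbb E[\,|R'-R|^2\mid R]\big\|_{L^2}\le C_kM^{-2/k}.\tag{4.1}
$$

For uniform $R$, a typical displacement $R'-R$ must have size at least of order $M^{-1/k}$. By (4.1), its conditional mean can be as small as the square of this size.

### 4.2 Error bounds for conditional generation

#### 4.2.1 Smooth dependence on a sufficient representation

Here $Y$ may be discrete or continuous. Smoothness is imposed on the law of $Y$ given $R$, and nothing is assumed about the law of $X$.

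**Assumption 1.** The map $R=R(X)$ takes values in $[-1,1]^k$, and $X\perp\!\!\!\perp Y\mid R$. Given $R=r$, the label has a positive density $p_r$ with respect to a fixed measure. Write $\|\cdot\|_r$ for the norm of $L^4(p_r)$. There are $\beta\in(0,2]$, $B\ge1$ and $\mathbb R^k$-valued functions $\zeta_r$ such that, for all $r,r'\in[-1,1]^k$,
$$
\|\zeta_r\|_r\le B,\qquad\Big\|\frac{p_r}{p_{r'}}\Big\|_r\le B,\qquad\Big\|\frac{p_{r'}}{p_r}-1-\langle r'-r,\zeta_r\rangle\Big\|_r\le B|r'-r|^\beta .
$$

One takes $\zeta_r$ to be the score when $\beta>1$ and zero otherwise. Examples include softmax models with $\beta$-Hölder logits, and Gaussian regression with a $\beta$-Hölder mean and fixed covariance.

**Theorem 3.** *For every law $P_R$ on $[-1,1]^k$ and every $M\ge1$, there is an $M$-state encoder of $R$, depending only on $P_R$ and $M$, such that*
$$
\Delta(U)\le C_kB^3M^{-2\beta/k}
$$
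*for every model with this marginal that satisfies Assumption 1.*

Neither the encoder nor the second stage depends on the label model, on $\beta$ or on $B$. Labels are therefore needed only in the first stage, as in RepG. The next result treats the limit of unlimited unlabeled data.

**Corollary 4.1.** *Suppose that Assumption 1 holds, $P_X$ is known, and $Y$ takes $K$ values. Encode $n\ge K$ independent labeled observations with $M=\lceil(n/K)^{k/(2\beta+k)}\rceil$ states. Estimate $P_{U\mid Y}$ by the state counts within each class, adding one to every count. Then*
$$
\mathbb E\,D_{\rm KL}(P_{X\mid Y}\|\widehat P_{X\mid Y})\le C_kB^3(K/n)^{2\beta/(2\beta+k)} .
$$

A table of counts thus attains the usual nonparametric rate up to smoothness two, for any law of $R$.

#### 4.2.2 Discrete conditioning without regularity

**Theorem 4.** *Let $K\ge2$. For every joint law in which $Y$ takes $K$ values, and every $M\ge1$, there is an $M$-state representation with*
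$$
\Delta(U)\le C_KM^{-4/(K-1)} .
$$

This encoder depends on the true class probabilities, as does the quantizer of Kartowsky and Tal (2019). The theorem does not follow from Theorem 3, since the KL divergence is singular at the boundary of the probability simplex. The unequal side lengths in Theorem 2 are used to treat this boundary.

### 4.3 Lower bounds for arbitrary encoders and decoders

In the next theorem, the encoder and the second stage may depend on the entire joint law.

**Theorem 5.** *Let $d\ge k$, $M\ge1$, $\beta\in(0,2]$ and $B\ge B_k$, where $B_k$ is sufficiently large. Each bound below holds for every $M$-state representation $U$ and every kernel $T$.*

*(a) Some model with $X\in\mathbb R^d$ satisfies Assumption 1 and has $\Delta(U,T)\ge c_kM^{-2\beta/k}$.*

*(b) There is a model, independent of $M$ and analytic in $r$, that satisfies Assumption 1 with $\beta=2$ and has*
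$$
\Delta(U,T)\ge c_kM^{-4/k},\qquad I(X;Y\mid U)\ge c_kM^{-2/k}.
$$

*(c) There is a $K$-class model, independent of $M$, with*
$$
\Delta(U,T)\ge c_KM^{-4/(K-1)},\qquad I(X;Y\mid U)\ge c_KM^{-2/(K-1)}.
$$

Theorems 3 and 4 are therefore sharp up to constants. In the models of (b) and (c), our encoders have bias of the order of the squared CMI, so the exponent in Theorem 1(b) is attained. By Theorem 1(a), every deterministic encoder in these models has structural bias at least as large as the stated bound on the CMI. Randomization is thus necessary for the improvement.

### 4.4 Early-stopped latent generation

Let the first stage generate a representation $Z\in\mathbb R^\ell$ by stochastic interpolation with schedules $a_t,b_t$, stopped at time $1-\varepsilon$. After rescaling, the latent variable and the target in Liu et al. (2026, Section 4.2) are
$$
U=Z+\sigma W_0,\qquad\widetilde X=X+\sigma Z_0,\qquad\sigma=a_{1-\varepsilon}/b_{1-\varepsilon},
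$$
where $W_0$ and $Z_0$ are independent standard Gaussian vectors. Their bias term is $I(\widetilde X;Y\mid U)$. Call $U$ *admissible* if $Z$ is a possibly randomized representation with $\mathbb E|Z|^2\le\ell$. Let $\widetilde\Delta$ be the error in Definition 1 with target $\widetilde X$.

**Corollary 4.2.** *The following statements hold for all sufficiently small $\sigma$.*

*(a) Under Assumption 1, there is an admissible $U$, whose encoder depends on the model only through $R(\cdot)$ and $P_R$, such that*
$$
\widetilde\Delta(U,P_{\widetilde X\mid U})\lesssim\{\sigma^2\log(1/\sigma)\}^{\beta\ell/k}.
$$

*(b) Let $d>\max(k,\ell)$ and $B\ge B_k$. Some model with $X\in[-2,2]^d$ satisfies Assumption 1 and has $\widetilde\Delta(U,T)\gtrsim\sigma^{2\beta\ell/k}$ for all admissible $U$ and all $T$. For $\beta=2$, it can be chosen so that also $I(\widetilde X;Y\mid U)\gtrsim\sigma^{2\ell/k}$ for all admissible $U$.*

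For the linear schedule, $\ell=k$ and $\beta=2$, the bias term of Liu et al. is at least of order $\varepsilon^2$ in the worst case, whichever admissible representation is used. The optimal bias is $\varepsilon^4$ up to logarithms.

**Remark 1.** In (a), the second stage is fitted to the noisy latent variable that it will receive, as in conditioning augmentation (Ho et al., 2022). Liu et al. fit it to the noiseless representation. The lower bound covers both choices.

## 5 Conclusion

We determined the optimal worst-case structural bias of two-stage conditional generation at a given latent resolution. The CMI equals this bias for deterministic encoders. Randomized encoders double the exponent while keeping the second stage $P_{X\mid U}$, and no other second stage improves the exponent further.

Our encoder is obtained from a fixed-point theorem and uses the population law of $R$. We have not studied its computation, its estimation from a finite unlabeled sample, or the best dependence of the constants on $k$. The logarithmic gap in Corollary 4.2 also remains.

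## Appendix: Proofs

### A.1 Proof of Theorem 1

Let $P$ and $Q$ be the true and generated joint laws of the observation and the label. They have the same label marginal, so $\Delta(U,T)=D_{\rm KL}(P\|Q)$.

(a) For $T=P_{X\mid U}$, the observation has law $P_X$ under $Q$, and the conditional law of the label is $\mathbb E[P_{Y\mid U}\mid X]$. This proves the identity. By convexity, it is at most $\mathbb E D_{\rm KL}(P_{Y\mid X}\|P_{Y\mid U})=I(X;Y\mid U)$. If $U$ is a function of $X$, the two expressions coincide.

(b) We use the continuity of entropy in Hellinger distance; compare Sekatski et al. (2021). For $v\in[0,\infty)^K$, put $\pi_y=v_y^2/|v|^2$ and $F(v)=-\sum_yv_y^2\log\pi_y$. Then $\partial_yF=-2v_y\log\pi_y$, extended continuously to the boundary. Since $\log^2$ is concave on $[e,\infty)$,
$$
|\nabla F(v)|^2\le4|v|^2\sum_y\pi_y\log^2(e/\pi_y)\le4|v|^2\log^2(eK).
$$
The conditional entropy $H_P(Y\mid X)$ is the integral of $F(\sqrt{p(x,\cdot)})$, and likewise for $Q$. Every point on the segment from $\sqrt p$ to $\sqrt q$ has $L^2$ norm at most one. Integrating along this segment and applying Cauchy–Schwarz gives
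$$
H_Q(Y\mid X)-H_P(Y\mid X)\le2\log(eK)\,\|\sqrt p-\sqrt q\|_2\le2\log(eK)\sqrt{D_{\rm KL}(P\|Q)}.
$$
By data processing, $H_Q(Y\mid X)\ge H(Y\mid U)$. The left side is therefore at least $I(X;Y\mid U)$.

(c) Assume that the right side is finite, and fix the label. Let $p,q,\hat q$ be the true, exact two-stage and estimated densities. Jensen's inequality gives
$$
D_{\rm KL}(p\|\hat q)-2D_{\rm KL}(p\|q)=\mathbb E_p\log\frac{q^2}{p\hat q}\le\log\{1+\chi^2(q\|\hat q)\}.
$$
By data processing from the joint laws of $(U,X)$,
$$
1+\chi^2(q\|\hat q)\le\{1+\chi^2(P_{U\mid Y}\|\widehat P_{U\mid Y})\}\{1+\sup_u\chi^2(P_{X\mid U=u}\|\widehat P_{X\mid U=u})\}.
$$
Use $\log(1+x)\le x$ and average over the label. ∎

### A.2 Proof of Lemma 1

*Step 1: a fixed point.* We find $\psi$ and $\alpha>0$ such that
$$
\sum_s\mu(s)w(s)g(s,u)^{-\kappa}=\alpha\qquad\text{for all }u\in\Omega .\tag{A.1}
$$
Sums and maxima over $s$ are taken on the support of $\mu$. Let $\mathcal K$ be the set of convex functions on $\Omega$ that vanish at $0$ and have Lipschitz constant at most $\max_s|\Phi(s)|$. It is convex and compact in the supremum norm.

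Given $\psi\in\mathcal K$, define $\varphi,g,w$ by (3.1)–(3.2), and set
$$
\alpha=\sum_s\mu(s)w(s)\int g(s,u)^{-\kappa}\omega(u)\,du .
$$
Let $\psi^+(u)$ be the solution $t$ of
$$
\sum_s\mu(s)w(s)\{1+\varphi(s)+t-\langle\Phi(s),u\rangle\}^{-\kappa}=\alpha
$$
on the half-line where all the braces are positive. The solution exists and is unique, because the left side decreases from $\infty$ to $0$ on that half-line.

The left side is jointly convex in $(u,t)$, so $\psi^+$ has a convex epigraph. By the implicit function theorem, $\psi^+$ is smooth and its gradient is a convex combination of the vectors $\Phi(s)$. Hence $\psi^+-\psi^+(0)\in\mathcal K$. This function depends continuously on the finitely many numbers $\varphi(s),w(s),\alpha$, which depend continuously on $\psi$.

By Schauder's theorem, a continuous self-map of a compact convex subset of a Banach space has a fixed point. Thus $\psi^+=\psi+t_0$ for some $\psi\in\mathcal K$ and some constant $t_0$. This means that $\sum_s\mu(s)w(s)\{g(s,u)+t_0\}^{-\kappa}=\alpha$ for all $u$. Integrate against $\omega$ and compare with the definition of $\alpha$. Strict monotonicity forces $t_0=0$, which proves (A.1).

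*Step 2: a moment bound.* Fix $s$, write $g=g(s,\cdot)$, and choose $u^*$ with $g(u^*)=1$. Convexity gives $\langle\nabla g,u-u^*\rangle\ge g-1$. Each factor $\theta_i=1-u_i^2/m_i^2$ is concave and nonnegative, so $\theta_i'(u_i)(u_i-u_i^*)\le\theta_i(u_i)$. Consequently $\langle\nabla\omega,u-u^*\rangle\le2(k+1)\omega$. Since $\omega$ vanishes on $\partial\Omega$,
$$
0=\int\operatorname{div}\{(u-u^*)g^{-\kappa}\omega\}\le3(k+1)\int g^{-\kappa}\omega-\kappa\int g^{-\kappa-1}(g-1)\omega .
$$
With $\kappa=6(k+1)$, this gives
$$
w(s)\int g^{-\kappa}\omega\le2,\qquad\text{and hence}\qquad\alpha\le2.\tag{A.2}
$$

*Step 3: the two conditional means.* Differentiating (A.1) yields
$$
\sum_s\mu(s)w(s)g(s,u)^{-\kappa-1}\{\nabla\psi(u)-\Phi(s)\}=0 .
$$
Thus $\mathbb E[\Phi(S)\mid U=u]=\nabla\psi(u)$. Integration by parts now gives
$$
\mathbb E[\Phi_i(S')-\Phi_i(S)\mid S=s]=w(s)\int g^{-\kappa-1}(\partial_ig)\,\omega=\frac{w(s)}\kappa\int g^{-\kappa}\partial_i\omega .
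$$
By Cauchy–Schwarz and (A.2), the square of this quantity is at most
$$
\frac2{\kappa^2}\,w(s)\int g^{-\kappa}\frac{(\partial_i\omega)^2}{\omega}.
$$
Average over $s$, and use (A.1) together with $\int(\partial_i\omega)^2/\omega=10/m_i^2$. The result is at most $40/(\kappa^2m_i^2)\le m_i^{-2}$. ∎

### A.3 Proof of Lemma 2

Write $u=(v,z)\in\mathbb I\times[-1,1]$, and define on $\mathbb R^k$
$$
f(s)=\varphi(s)+2|s|^2=\max_{(v,z)\in\Omega}\{\langle s,v\rangle+(z+2)|s|^2-\psi(v,z)\}.
$$
The function $f-|\cdot|^2$ is convex, so the convex conjugate $f^*$ is finite everywhere. Put
$$
\Lambda(s,p)=f(s)+f^*(p)-\langle s,p\rangle\ge0,\qquad\varrho(s,s')=\sup_{p\in\mathbb R^k}\Big|\log\frac{1+\Lambda(s,p)}{1+\Lambda(s',p)}\Big| .
$$
The function $\varrho$ satisfies the triangle inequality. We bound its packing numbers by comparing volumes in $\mathbb R^{2k}$.

*Step 1: the available volume.* Let $\mathcal Z=\{(s,p):s\in2\mathbb I,\ \Lambda(s,p)\le3\}$. For $s\in2\mathbb I$ and a coordinate vector $\mathbf e_i$, the formula for $f$ gives $f(s\pm\mathbf e_i)-f(s)\le16m_i$. Since
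$$
\Lambda(s,p)\ge\pm p_i-f(s\pm\mathbf e_i)+f(s),
$$
every point of $\mathcal Z$ has $p\in19\mathbb I$ and $s+p\in21\mathbb I$. If two points of $\mathcal Z$ satisfy $s+p=s'+p'$, then
$$
|s-s'|^2=\Lambda(s,p)+\Lambda(s',p')-\Lambda(s,p')-\Lambda(s',p)\le6 .
$$
Integrating in the coordinates $(s,s+p)$ gives $\operatorname{vol}(\mathcal Z)\le C_k\prod_im_i$.

*Step 2: the volume used by one point.* Fix $s_0\in\mathbb I$, a subgradient $p_0\in\partial f(s_0)$, and $\eta\in(0,1]$. Define
$$
\Sigma=\{p:\Lambda(s_0,p)\le1\},\qquad\|h\|_*=\max_{p\in\Sigma}|\langle p-p_0,h\rangle|,\qquad\mathcal H=\{h:\|h\|_*\le\eta/10\}.
$$
The set $\Sigma$ is compact and convex. Strong convexity gives $\Lambda(s_0,p)\le|p-p_0|^2/4$, so $\|h\|_*\ge2|h|$.

The function $\Lambda(s_0,\cdot)$ is convex and vanishes at $p_0$. Hence $p_0+(p-p_0)/\{1+\Lambda(s_0,p)\}\in\Sigma$ for every $p$, and
$$
|\langle p-p_0,h\rangle|\le\|h\|_*\{1+\Lambda(s_0,p)\}.
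$$
For $\|h\|_*\le1$, the identity $f=f^{**}$ then gives
$$
0\le f(s_0+h)-f(s_0)-\langle p_0,h\rangle=\sup_p\{\langle p-p_0,h\rangle-\Lambda(s_0,p)\}\le\|h\|_* .
$$
Combining the last two displays,
$$
|\Lambda(s_0+h,p)-\Lambda(s_0,p)|\le2\|h\|_*\{1+\Lambda(s_0,p)\}.
$$
It follows that $\varrho(s_0+h,s_0)\le\eta/4$ for $h\in\mathcal H$, and that $(s_0+\mathcal H)\times\Sigma\subset\mathcal Z$.

Choose $q_1,\dots,q_k\in\Sigma-p_0$ to maximize $D=|\det(q_1,\dots,q_k)|$. Then $D>0$ and $\operatorname{vol}(\Sigma)\ge D/k!$. By Cramer's rule, every element of $\Sigma-p_0$ has coordinates in $[-1,1]$ in this basis. Thus $\mathcal H$ contains $\{h:\max_i|\langle q_i,h\rangle|\le\eta/(10k)\}$, which has volume $\{\eta/(5k)\}^k/D$. Therefore
$$
\operatorname{vol}\{(s_0+\mathcal H)\times\Sigma\}\ge\{\eta/(5k)\}^k/k! .
$$

*Step 3: the partition.* Points whose pairwise $\varrho$-distances exceed $\eta$ give disjoint sets in Step 2. A maximal family of such points in $\mathbb I$ therefore has at most $C_k\eta^{-k}\prod_im_i$ members. Assign each $s\in\mathbb I$ to a member $s_0$ with $\varrho(s,s_0)\le\eta$. Strong convexity gives
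$$
|s-s_0|^2\le\Lambda(s,p_0)\le e^\eta-1\le2\eta .
$$

For fixed $u=(v,z)$, consider the function
$$
s\mapsto g(s,u)+(z+2)|s-s_0|^2 .
$$
It differs from $f$ by an affine function and is at least one on all of $\mathbb R^k$. It therefore equals $1+\Lambda(s,p)+t$ for some $p$ and some $t\ge0$. On the cell of $s_0$, its ratio to $g(s_0,u)$ lies in $[e^{-\eta},e^\eta]$. Since $g(s_0,u)\ge1$ and $0\le z+2\le3$,
$$
e^{-\eta}-6\eta\le g(s,u)/g(s_0,u)\le e^\eta .
$$
Taking $\eta$ small in terms of $\lambda$ completes the proof. ∎

### A.4 Proof of Lemma 3

We restrict $u$ to the interior of $\Omega$, where the densities are positive. Let $q$ be the marginal density of $U$, and let $c(u)=\mathbb E[\Phi(S)\mid U=u]$.

*Step 1: reducing the rank.* Fix a cell $A$ with conditional law $\mu_A$. Put
$$
e_A(u)=\int e(u\mid s)\,\mu_A(ds),\qquad L(s,u)=\frac{e(u\mid s)}{e_A(u)}-1\quad(s\in A).
$$
By hypothesis, $|L|\le(k+3)^{-2}$.

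Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose dual functionals have norm one. Apply it to
$$
\operatorname{span}(1,\Phi_1,\dots,\Phi_{k+1})\subset L^1(\mu_A),\qquad\operatorname{span}(1,c_1,\dots,c_{k+1})\subset L^1(e_A\,du),
$$
and extend the dual functionals by the Hahn–Banach theorem. This gives bases $F_i(s)$ and $H_j(u)$ of $L^1$ norm one, with biorthogonal functions $F_i^*(s)$ and $H_j^*(u)$ bounded by one. Each basis has at most $k+2$ elements. Define
$$
\Pi_1L(s,u)=\sum_iF_i^*(s)\int F_i(s')L(s',u)\,\mu_A(ds'),
$$
$$
\Pi_2L(s,u)=\sum_jH_j^*(u)\int H_j(u')L(s,u')\,e_A(u')\,du' .
$$
These operators commute, and each has norm at most $k+2$ on bounded functions. Set
$$
\widetilde L=\Pi_1L+\Pi_2L-\Pi_1\Pi_2L,\qquad\tilde e(u\mid s)=e_A(u)\{1+\widetilde L(s,u)\}.
$$
Then $|\widetilde L|\le\{(k+3)^2-1\}(k+3)^{-2}<1$, so $\tilde e>0$.

The difference $L-\widetilde L$ equals $(\mathrm{Id}-\Pi_1)(\mathrm{Id}-\Pi_2)L$. For each $u$, it integrates to zero against $1$ and $\Phi$ under $\mu_A$. For each $s$, it integrates to zero against $1$ and $c$ under $e_A\,du$. After this modification in every cell, $\tilde e$ is therefore an encoder density with the same $q$, the same $c$, and the same $\mathbb E[c(U)\mid S]$ as $e$.

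On $A$, each function $\tilde e(u\mid\cdot)$ lies in the span of $1$, the $F_i^*$, and the functions $\int H_j(u')L(\cdot,u')e_A(u')\,du'$. On the whole support, these functions thus lie in a space $\mathcal V$ of dimension at most $(2k+5)J$ that does not depend on $u$.

*Step 2: selecting the states.* Consider the bounded map
$$
u\mapsto\frac{\tilde e(u\mid\cdot)}{q(u)}\otimes(1,c(u))\in\mathcal V\otimes\mathbb R^{k+2}.
$$
The mean of an integrable random vector in finite dimension lies in the convex hull of its range. By Carathéodory's theorem, the mean of this map under $q$ is a convex combination of its values at no more than $(k+2)(2k+5)J+1$ points $u_j$, with weights $\pi_j>0$.

Define $e_0(j\mid s)=\pi_j\tilde e(u_j\mid s)/q(u_j)$. Then
$$
\sum_je_0(j\mid s)=1,\qquad\sum_je_0(j\mid s)\,c(u_j)=\mathbb E[c(U)\mid S=s].
$$
Under $e_0$, the law of $S$ given state $j$ is its law given $U=u_j$ under $\tilde e$. The corresponding conditional mean of $\Phi(S)$ is $c(u_j)$. The second identity is therefore the required one. ∎

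### A.5 Proof of Theorem 2

First suppose that $\mu$ has finite support. Take $\psi$ from Lemma 1, and apply Lemma 2 with $\lambda^{2\kappa+2}=1+(k+3)^{-2}$. Within a cell, $g^{-\kappa-1}$ and $w$ each vary by a factor of at most $\lambda^{\kappa+1}$. Lemma 3 then gives an encoder with at most $C_k\prod_im_i$ states that satisfies the bounds of Lemma 1.

For a general law, choose a finite-valued function $S_0\in\mathbb I$ of $S$ with $|\Phi_i(S)-\Phi_i(S_0)|\le1/(2m_i)$ for all $i\le k+1$, and encode $S_0$. The law of $S_0'$ given $S$ depends only on $S_0$. Hence
$$
\|\mathbb E[\Phi_i(S')-\Phi_i(S)\mid S]\|_{L^2}\le2/m_i,\qquad i\le k+1.
$$
The second bound follows from $|S'-S|^2=|S'|^2-|S|^2-2\langle S,S'-S\rangle$ and $|S_i|\le m_i$.

For (4.1), take $S=mR$ with $m_1=\dots=m_k=m=(M/C_k)^{1/k}$. If $m<1$, use a constant encoder and enlarge the constant. ∎

### A.6 Proofs of Theorem 3 and Corollary 4.1

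Use the encoder in (4.1). Put $\Gamma(r)=\mathbb E[\,|R'-R|^2\mid R=r]$ and $x_r=\mathbb E[p_{R'}\mid R=r]/p_r$. By sufficiency and (2.1),
$$
\Delta(U)=\mathbb E\,D_{\rm KL}(p_R\|x_Rp_R).
$$
Assumption 1 and the inequalities of Minkowski and Jensen give
$$
\|x_r-1\|_r\le B\,|\mathbb E[R'-R\mid R=r]|+B\,\Gamma(r)^{\beta/2},\qquad\|1/x_r\|_r\le B .
$$
Since $x-1-\log x\le(x-1)^2/x$, Cauchy–Schwarz gives $D_{\rm KL}(p_r\|x_rp_r)\le B\|x_r-1\|_r^2$. Consequently
$$
\Delta(U)\le2B^3\big\{\|\mathbb E[R'-R\mid R]\|_{L^2}^2+\|\Gamma(R)\|_{L^2}^{\beta}\big\}\le C_kB^3M^{-2\beta/k}.\tag{A.3}
$$

For the corollary, we use $\mathbb E(1+N)^{-1}\le1/\{(n+1)p\}$ for $N\sim{\rm Bin}(n,p)$. Given $n_y$ observations in class $y$, this bounds the expected chi-square error of the add-one estimator by
$$
\frac{n_y+M}{n_y+1}-1\le\frac M{n_y+1}.
$$
Applying the same inequality to $n_y$ and averaging over $Y$ gives $KM/(n+1)$. By Theorem 1(c), the risk is at most $2\Delta(U)+KM/(n+1)$. Substituting the value of $M$ proves the claim. ∎

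### A.7 Proof of Theorem 4

Let $k=K-1$ and $S_y=P(Y=y\mid X)$. For an encoder of $S$, put $V=\mathbb E[S\mid U]$ and $\widehat S=\mathbb E[V\mid S]=\mathbb E[S'\mid S]$. By (2.1),
$$
\Delta(U)=\sum_y\mathbb E\,h(S_y,\widehat S_y),\qquad h(a,b)=a\log(a/b)-a+b\le(a-b)^2/b,
$$
with the convention $0/0=0$.

Fix an integer $J\ge1$. Divide $[0,1]$ into the intervals $(2^{-j-1},2^{-j}]$ for $0\le j<J$, and the interval $[0,2^{-J}]$, which has index $J$. Divide the simplex into pieces according to the index $y_*$ of the first largest coordinate and the interval indices $j_y$ of the other $k$ coordinates.

On each piece of positive probability, apply Theorem 2 to the conditional law of $(m_y2^{j_y}S_y)_{y\ne y_*}$, with $m_y=2^{(J-j_y)/4}$. Let $U$ record the piece and the resulting state. The total number of states is at most
$$
KC_k\Big(\sum_{j=0}^J2^{(J-j)/4}\Big)^k\le C_K2^{Jk/4}.
$$

Now condition on one piece. For $y\ne y_*$, Theorem 2 gives
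$$
\mathbb E(S_y-\widehat S_y)^2\le4\cdot2^{-2j_y}m_y^{-4}=4\cdot2^{-j_y-J}.\tag{A.4}
$$
The vector $\widehat S$ is an average of points in the same piece. There are three cases.

- If $y\ne y_*$ and $j_y<J$, then $\widehat S_y\ge2^{-j_y-1}$. Thus $\mathbb Eh(S_y,\widehat S_y)\le8\cdot2^{-J}$.
- If $y=y_*$, then $\widehat S_y\ge1/K$. The coordinates of $S-\widehat S$ sum to zero, so (A.4) gives $\mathbb Eh(S_y,\widehat S_y)\le4Kk^22^{-J}$.
- If $y\ne y_*$ and $j_y=J$, convexity of $h(a,\cdot)$ and the identity $\mathbb E[S_y\mid U]=V_y$ give
$$
\mathbb Eh(S_y,\widehat S_y)\le\mathbb Eh(S_y,V_y)\le\mathbb E[S_y^2/V_y]\le2^{-J}\,\mathbb E[S_y/V_y]\le2^{-J}.
$$

Hence $\Delta(U)\le C_K2^{-J}$. Take the largest $J$ for which the bound on the number of states is at most $M$. If there is none, $M$ is bounded in terms of $K$, and a constant encoder has $\Delta(U)\le\log K$. ∎

### A.8 Proof of Theorem 5

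*The models.* Let $R$ be uniform on $[-1,1]^k$ and $X=(R,0)\in\mathbb R^d$. Extend $R(\cdot)$ measurably to $\mathbb R^d$. Let $Y=(W,\Theta)$, and let $\nu$ be the product of $N(0,I_k)$ and the uniform law on $[0,2\pi)$. For $\xi\ge1$ and $A=\xi^{-\beta}/2$, define the $\nu$-densities
$$
p_r(w,\theta)=1+A\cos(\theta-\xi\langle w,r\rangle)\in[1/2,3/2].
$$
Take $\zeta_r=\nabla_rp_r/p_r$ if $\beta>1$, and $\zeta_r=0$ otherwise. Then $|\zeta_r|\le|w|$. The corresponding Taylor remainder of the cosine at increment $t$ is at most $2|t|^\beta$. The remainder in Assumption 1 is therefore at most $2|w|^\beta|r'-r|^\beta$ pointwise, and the assumption holds with a constant $B_k$.

*A resolution bound.* Let $X^\dagger\sim T(\cdot\mid U)$, $R^\dagger=R(X^\dagger)$ and $\delta=(4M)^{-1/k}$. The law of $(R,U)$ is bounded above by the product of $P_R$ and counting measure on the states. A ball of radius $\delta$ has $P_R$-mass at most $\delta^k$. Hence
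$$
P(|R-R^\dagger|\le\delta)\le M\delta^k\le1/2.\tag{A.5}
$$
For $\xi\delta\le1$, it follows that
$$
\gamma:=1-\mathbb E\exp(-\xi^2|R-R^\dagger|^2/2)\ge\xi^2\delta^2/8 .
$$

*Parts (a) and (b).* The test function $\cos(\theta-\xi\langle w,R(x)\rangle)$ is bounded by one. Its mean is $A/2$ under the true law and $A(1-\gamma)/2$ under the generated law. Pinsker's inequality gives
$$
\Delta(U,T)\ge A^2\gamma^2/8.\tag{A.6}
$$
Taking $\xi=1/\delta$ proves (a). Taking $\xi=1$ proves the first bound in (b).

For densities bounded by $3/2$, we have $D_{\rm KL}(p\|q)\ge\frac13\|p-q\|_{L^2(\nu)}^2$. With $\xi=1$ and $\gamma$ evaluated at $T=P_{X\mid U}$, this gives
$$
I(X;Y\mid U)\ge\tfrac13\mathbb E\|p_R-\mathbb E[p_R\mid U]\|_{L^2(\nu)}^2=\tfrac16\mathbb E\|p_R-p_{R'}\|_{L^2(\nu)}^2=\frac{A^2\gamma}6\ge\frac{\delta^2}{192}.\tag{A.7}
$$

*Part (c).* Let $X$ be uniform on the probability simplex, with $P(Y=y\mid X)=X_y$. Pinsker's inequality gives $I(X;Y\mid U)\ge\frac12\mathbb E|X-\mathbb E[X\mid U]|^2$. The conditional mean takes at most $M$ values. For small $c_K$, any $M$ balls of radius $c_KM^{-1/(K-1)}$ cover at most half of the simplex. This proves the bound on the CMI, and Theorem 1(b) gives the bound on $\Delta(U,T)$. ∎

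### A.9 Proof of Corollary 4.2

(a) Choose a grid in $[-1,1]^\ell$ with spacing $C\sigma\sqrt{\log(1/\sigma)}$. It has $M\asymp\{\sigma\sqrt{\log(1/\sigma)}\}^{-\ell}$ points. Let $Z$ be the $M$-state representation in (4.1), with its states placed on this grid. For large $C$, the grid point $\widehat Z$ nearest to $U$ satisfies
$$
P(\widehat Z\ne Z)\le\sigma^{4\ell/k}\lesssim M^{-4/k}.
$$

To resample $R$ given $U$, draw $Z'$ from $P_{Z\mid U}$ and then draw from the law of $R$ given that state. The pairs $(Z,U)$ and $(Z',U)$ have the same law, so $P(Z'\ne Z)\le2P(\widehat Z\ne Z)$. Resampling given $U$ can therefore be coupled to resampling given $Z$ with failure probability $O(M^{-4/k})$.

Since $R$ is bounded, both norms in (4.1) change by $O(M^{-2/k})$. Thus (A.3) holds for $U$ with a larger constant. Adding noise to both the true and the generated observation can only decrease the divergence.

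(b) Use the pairs $(R,Y)$ of Section A.8. For admissible $U$, the event $E=\{|Z|^2\le4\ell\}$ has probability at least $3/4$. On $E$, the conditional density of $U$ given $(R,Z)$ is at most the supremum of the $N(z,\sigma^2I_\ell)$ densities over $|z|^2\le4\ell$. This supremum has integral at most $M:=C_\ell\sigma^{-\ell}$. With $\delta=(4M)^{-1/k}$, every $R^\dagger$ generated from $U$ therefore satisfies
$$
P(|R-R^\dagger|\le\delta)\le1/4+M\delta^k=1/2 .
$$
This replaces (A.5).

It remains to choose $X$ so that the noise in the target is negligible. Divide $[-1,1]^k$ into order $\sigma^{-\ell-1/2}$ equal cubes. Assign to them distinct points of a grid in $[-1,1]^d$ with spacing of order $\sigma^{(\ell+1/2)/d}$. Let $X$ be the point assigned to the cube containing $R$, plus $\sigma(R,0)$.

Because $(\ell+1/2)/d<1$, the variable $R$ is a function of $X$ for small $\sigma$. Moreover, rounding $\widetilde X$ identifies the cube except with probability smaller than any power of $\sigma$. Taking the center of the decoded cube gives a function $\widehat R$ with
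$$
\mathbb E|R-\widehat R(\widetilde X)|^2\lesssim\sigma^{(2\ell+1)/k}=o(\delta^2).
$$

Use $\widehat R$ in place of $R(\cdot)$ in the test function and in the definition of $R^\dagger$. The difference of the two means becomes $A(\gamma-\gamma_0)/2$, where
$$
\gamma\ge\xi^2\delta^2/8,\qquad0\le\gamma_0\le\tfrac12\xi^2\,\mathbb E|R-\widehat R(\widetilde X)|^2=o(\xi^2\delta^2).
$$
As in (A.6), this gives $\widetilde\Delta(U,T)\gtrsim\delta^{2\beta}\asymp\sigma^{2\beta\ell/k}$. Here we take $\xi=1/\delta$ for $\beta<2$ and $\xi=1$ for $\beta=2$.

In the latter case,
$$
I(X;Y\mid\widetilde X)\le\mathbb ED_{\rm KL}\big(p_R\,\|\,p_{\widehat R(\widetilde X)}\big)\lesssim\mathbb E|R-\widehat R(\widetilde X)|^2=o(\delta^2).
$$
Together with (A.7), this yields
$$
I(\widetilde X;Y\mid U)\ge I(\widetilde X;Y)-I(U;Y)=I(X;Y\mid U)-I(X;Y\mid\widetilde X)\gtrsim\sigma^{2\ell/k}.\qquad∎
$$
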